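# Convergence Guarantee for Consistency Models: Sublinear Dimension Dependence without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a guarantee for one-step generation with distilled Consistency Models (CMs) that asks only a finite second moment of the data. If the model is $L_f$-Lipschitz and the score and consistency errors are small in $L^2$, then a training grid with
$$N=\tilde O\Big(\frac{L_f\sqrt d}{\varepsilon}+\Big(\frac{L_f d}{\varepsilon}\Big)^{2/3}\Big)$$
time points gives $W_2$ error $\varepsilon$. This bound (1) removes the Lipschitz-score assumption from the theorem of Lyu, Chen and Feng, for the same loss and solver; (2) is sublinear in $d$, whereas the best estimates we know for general data give $\tilde O(L_fd/\varepsilon)$; and (3) is optimal for this solver, up to logarithms, whenever $\varepsilon\le L_f/\sqrt d$. When the score is $L_s$-Lipschitz, we also lower their factor $L_s^{3/2}$ to $L_s^{1/2}$. The proof evaluates the model along a path of exact inverse solver steps, and occasionally resets this path so that its law stays dominated by the training distribution.

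## 1 Introduction

Diffusion models generate a sample by integrating a differential equation driven by a learned score (Y. Song et al., 2021), which takes many network evaluations. Consistency Models (Y. Song et al., 2023) move this cost into training. One fixes $N$ time points and trains a network to return the same value before and after a solver step between neighbouring points. A single evaluation then maps noise to a sample. The number $N$ needed for a given accuracy is the *discretization complexity*.

Lyu, Chen and Feng (2023) proved that $N=\tilde O(L_fL_s^{3/2}\sqrt d/\varepsilon)$ suffices for $W_2$ error $\varepsilon$, if the model is $L_f$-Lipschitz and the true score is $L_s$-Lipschitz. The second condition fails for discrete data and for data on a submanifold. For general data in a ball of radius $R$, their bound becomes $\tilde O(L_fd^{1/2}R^3(R^6\vee d^3)/\varepsilon^7)$.

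Their proof adds up the local errors of the solver along the probability flow, and these errors can be large for rough data. We show that, over long stretches of the grid, it is enough to add up *squares*.

### 1.1 Our contributions

Apart from the accuracy of training, we use two assumptions.

**A1** The data distribution has a finite second moment.

**A2** The consistency model is $L_f$-Lipschitz.

**Theorem 1 (informal).** *Assume A1 and A2. Train on a grid that is uniform in log signal-to-noise ratio, with $N=\tilde O(L_f\sqrt d/\varepsilon+(L_fd/\varepsilon)^{2/3})$ points. If the $L^2$ consistency error per unit time is $\tilde O(\varepsilon)$ and the $L^2$ score error is $\tilde O(\varepsilon/L_f)$, then one-step generation has $W_2$ error $O(\varepsilon)$.*

| Result | Data | $N$, up to logarithms |
|---|---|---|
| Lyu et al. (2023), Cor. 4 | $L_s$-Lipschitz score | $L_fL_s^{3/2}\sqrt d/\varepsilon$ |
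| Lyu et al. (2023), Cor. 10 | radius $R$ | $L_fd^{1/2}R^3(R^6\vee d^3)/\varepsilon^7$ |
| Their argument with the estimate of Jain and Zhang (2025) | second moment | $L_fd/\varepsilon$ |
| **Corollary 4** | second moment | $L_f\sqrt d/\varepsilon+(L_fd/\varepsilon)^{2/3}$ |
| **Corollary 4** | $L_s$-Lipschitz score, $L_s\ge1$ | $L_fL_s^{1/2}\sqrt d/\varepsilon$ |
| **Theorem 5** (lower bound) | Gaussian | $L_f\sqrt d/\varepsilon$ |

**A matching lower bound.** With exact scores and zero consistency error, a Gaussian target needs $N\gtrsim L_f\sqrt d/\varepsilon$ on every grid. So for $\varepsilon\le L_f/\sqrt d$ the worst-case complexity is $\tilde\Theta(L_f\sqrt d/\varepsilon)$, and no distribution is harder than a Gaussian by more than logarithmic factors.

**The idea of the proof.** A consistent model is nearly constant along solver trajectories. We build such a trajectory backwards from the data, by inverting the solver steps. Convexity keeps it within $\tilde O(\sqrt d/N)$ of the exact flow, for every data distribution.

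However, the training errors are controlled only under the forward marginals, and the law of this trajectory may be far from them. We therefore reset the trajectory onto the exact flow at random times, chosen to keep its density ratio at most $3$. On average $\tilde O(1+d/N)$ resets suffice, and $B$ resets increase the error only by a factor of order $\sqrt{1+B}$. This construction is used only in the analysis.

### 1.2 Prior works

**Consistency models.** The closest work is Lyu et al. (2023). We take from it the setting, the telescoping of the consistency error, and the passage from Theorem 2 to Theorem 3 and the corollaries. Yang et al. (2025) improve its complexity by using a variance exploding process with decaying steps. Li, Huang and Wei (2024) obtain $\tilde O(L_f^3d^{5/2}/\varepsilon)$ in $W_1$ for training without a teacher, assuming Lipschitz exact flow maps. Chen et al. (2025) avoid Lipschitz assumptions for bounded data, but their main theorem measures consistency along the exact flow. Jain et al. (2025) and Spagnoletti et al. (2026) study multistep sampling, and Dou et al. (2024) study statistical rates.

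**The probability flow without smoothness.** Jain and Zhang (2025) bound the time integral of the mean-square acceleration of the flow by $\tilde O(d^2)$. Inserted into the proof of Lyu et al., this gives the third row of the table, which is the strongest benchmark we know. Gao and Jiao (2026) show that the worst-case root-mean-square acceleration at a single noise level has order $d^{5/4}$. Li, Wei, Chi and Chen (2024) prove a total variation (TV) rate $\tilde O(d/N)$ for the deterministic sampler. Our Lemma 10 is a version of their exact-score estimate that does not need $N\gtrsim d$. It telescopes the denoising error, an idea used by Benton et al. (2024).

**Tools from other areas.** Lemma 7 is a time-dependent form of Fisher's fundamental theorem for replicator dynamics (Hofbauer and Sigmund, 1998). Lemma 9 follows the idea behind the smoothness-free error estimates for implicit Euler schemes of Nochetto, Savaré and Verdi (2000). The convexity of an inverse DDIM step is studied by Verbii (2026). The iteration in Lemma 11 was suggested by the reorientation scheme of Brodal and Fagerberg (1999). We prove every lemma that we use.

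## 2 Preliminary

### 2.1 Diffusion models

Let $X\sim p_{\rm data}$ and $Z\sim\gamma:=\mathcal N(0,I_d)$ be independent. The Ornstein–Uhlenbeck (OU) process $dx_t=-x_t\,dt+\sqrt2\,dw_t$ started from $p_{\rm data}$ has marginals
$$p_t=\mathrm{law}(e^{-t}X+\sigma_tZ),\qquad \sigma_t=\sqrt{1-e^{-2t}}.$$
The probability flow ODE
$$\frac{dx_t}{dt}=-x_t-\nabla\log p_t(x_t)\tag{1}$$
has the same marginals. The log signal-to-noise ratio is $r(t)=\log(e^{-t}/\sigma_t)$. It satisfies $r'(t)=-\sigma_t^{-2}$.

### 2.2 Consistency models

Fix a grid $0<\delta=t_1<\dots<t_N=T$ with $\delta\le1$ and $N\ge2$, and put $\Delta_n=t_{n+1}-t_n$. The exact consistency function is defined by $f^{\rm ex}(x_t,t)=x_\delta$ along solutions of (1). A consistency model is a function $f_\theta(x,t)$ with $f_\theta(x,\delta)=x$.

Given a score model $s_\phi$, the solver step from $t_{n+1}$ to $t_n$ is
$$\hat x_n(x)=e^{\Delta_n}x+c_ns_\phi(x,t_{n+1}),\qquad e^{\Delta_n}-1\le c_n\le c_n^{\rm D}:=\sigma_{t_{n+1}}\big(e^{\Delta_n}\sigma_{t_{n+1}}-\sigma_{t_n}\big).\tag{2}$$
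The lower endpoint is the exponential integrator used by Lyu et al. The upper endpoint is DDIM (J. Song et al., 2021). Our results hold for any coefficients in this range.

Distillation minimizes the mean of $|f_\theta(x,t_{n+1})-f_\theta(\hat x_n(x),t_n)|^2$ over $x\sim p_{t_{n+1}}$. One-step generation outputs the law $q_1=f_\theta(\cdot,T)\sharp\gamma$.

## 3 Main Results

Notation is collected in Appendix A.

### 3.1 Assumptions

**Assumption 1.** $m_2^2:=\mathbb E|X|^2<\infty$. We write $\bar m=m_2\vee\sqrt d$.

**Assumption 2.** $\|s_\phi(\cdot,t_n)-\nabla\log p_{t_n}\|_{L^2(p_{t_n})}\le\varepsilon_{\rm sc}$ for all $n$.

**Assumption 3.** $\|f_\theta(\cdot,t_{n+1})-f_\theta(\hat x_n(\cdot),t_n)\|_{L^2(p_{t_{n+1}})}\le\varepsilon_{\rm cm}\Delta_n$ for all $n<N$.

**Assumption 4.** $f_\theta(\cdot,t_n)$ is $L_f$-Lipschitz for all $n$. The boundary condition forces $L_f\ge1$.

These four assumptions are also made by Lyu et al. We replace their two-stage schedule by the following condition, which does not depend on the data.

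**Assumption 5.** $r(t_n)-r(t_{n+1})\le h\le1/16$ for all $n<N$.

Let $L_s\in[0,\infty]$ be any number with $\nabla^2\log p_t\preceq L_sI_d$ for $t\in[\delta,T]$. **The value $L_s=\infty$ is allowed**, so this is not an assumption. Put
$$\ell=1+r(\delta)-r(T)\le1+T+\tfrac12\log\tfrac1\delta,\qquad \mathcal E=\ell\log(2N)\;h\sqrt{d\,\big(1+\min\{hd,L_s\}\big)}.$$

### 3.2 $W_2$ error guarantee for one-step generation

We first compare the model with the exact consistency function.

**Theorem 2** (see Appendix B.4). *Under Assumptions 1–5, for every $n$,*
$$\|f_\theta(\cdot,t_n)-f^{\rm ex}(\cdot,t_n)\|_{L^2(p_{t_n})}\lesssim t_n(\varepsilon_{\rm cm}+L_f\varepsilon_{\rm sc})+L_f\mathcal E .$$

This gives a bound for an arbitrary input law.

**Theorem 3** (see Appendix B.5). *Under Assumptions 1–5, for every $n$ and every law $\mu$ with finite second moment,*
$$W_2\big(f_\theta(\cdot,t_n)\sharp\mu,\,p_\delta\big)\le L_fW_2(\mu,p_{t_n})+C\big[t_n(\varepsilon_{\rm cm}+L_f\varepsilon_{\rm sc})+L_f\mathcal E\big],$$
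*where $C$ is an absolute constant.*

**Corollary 4** (see Appendix B.5). *Under Assumptions 1–5,*
$$W_2(q_1,p_{\rm data})\lesssim\bar mL_fe^{-T}+T(\varepsilon_{\rm cm}+L_f\varepsilon_{\rm sc})+L_f\mathcal E+\bar m\sqrt\delta .$$
*For $0<\varepsilon\le\sqrt d$, take $\delta=\varepsilon^2/(2\bar m^2)$, $T=1+\log(L_f\bar m/\varepsilon)$, and a grid that is uniform in $r$. If $\varepsilon_{\rm cm}\le\varepsilon/T$ and $\varepsilon_{\rm sc}\le\varepsilon/(L_fT)$, then $W_2(q_1,p_{\rm data})\lesssim\varepsilon$ holds with*
$$N=\tilde O\left(\frac{L_f\sqrt d}{\varepsilon}+\min\Big\{\Big(\frac{L_fd}{\varepsilon}\Big)^{2/3},\ \frac{L_f\sqrt{L_sd}}{\varepsilon}\Big\}\right).\tag{3}$$

The tolerances for the two training errors are those of Lyu et al. The scale of the data enters (3) only through logarithms.

### 3.3 Optimality of the rate

**Theorem 5** (see Appendix B.6). *Let $L\ge2$ and $p_{\rm data}=\mathcal N(0,L^2I_d)$. For every $\delta$, $T$, grid of $N$ points and solver (2), there is a model satisfying Assumptions 2–4 with $\varepsilon_{\rm sc}=\varepsilon_{\rm cm}=0$ and $L_f=L$, such that*
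$$W_2(q_1,p_{\rm data})\ge\frac{L\sqrt d}{2N+3}.$$

**Remark 1.** The first term of (3) dominates when $\varepsilon\le L_f/\sqrt d$, so (3) is optimal there up to logarithms. This range can be forced by the data. By the Gaussian Poincaré inequality, $q_1$ has standard deviation at most $L_f$ in every direction. Hence, if the data have standard deviation at least $2\varepsilon\sqrt d$ in even one direction, every $\varepsilon$-accurate model has $L_f\ge\varepsilon\sqrt d$.

### 3.4 Multistep sampling and TV error

Suppose $T\ge\delta+\log(2L_f)$, and let $t_*$ be the smallest grid point with $t_*\ge\delta+\log(2L_f)$. Define $q_k$ by running the OU process from $q_{k-1}$ for time $t_*-\delta$ and then applying $f_\theta(\cdot,t_*)$. Let $P^u$ be the OU kernel for time $u$.

**Corollary 6** (see Appendix B.5). *Under Assumptions 1–5, put*
$$\mathcal R_k=\big(\log(2L_f)+2^{-k}T\big)(\varepsilon_{\rm cm}+L_f\varepsilon_{\rm sc})+L_f\mathcal E+2^{-k}\bar mL_fe^{-T}.$$
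*Then $W_2(q_k,p_{\rm data})\lesssim\mathcal R_k+\bar m\sqrt\delta$, and $\mathrm{TV}(q_kP^u,p_{\delta+u})\lesssim\mathcal R_k/\sqrt u$ for every $u>0$.*

## 4 Conclusion

Consistency distillation with a first-order solver needs a number of time steps that is sublinear in the dimension, at fixed $L_f$ and $\varepsilon$, without any smoothness of the data. For $\varepsilon\le L_f/\sqrt d$ we determined this number up to logarithms.

Three questions remain. We do not know whether the term $(L_fd/\varepsilon)^{2/3}$ is necessary when $\varepsilon>L_f/\sqrt d$. We still assume that the model is Lipschitz. Finally, the guarantee is conditional on small training errors, and we do not address when training achieves them.

## References

- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
- G. S. Brodal, R. Fagerberg. Dynamic representations of sparse graphs. WADS, 1999.
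- Y. Chen, Y. Zhang, O. Oertell, W. Sun. Convergence of consistency model with multistep sampling under general data assumptions. ICML, 2025.
- Z. Dou, M. Chen, M. Wang, Z. Yang. Theory of consistency diffusion models: distribution estimation meets fast sampling. ICML, 2024.
- Y. Gao, Y. Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978, 2026.
- J. Hofbauer, K. Sigmund. *Evolutionary Games and Population Dynamics.* Cambridge University Press, 1998.
- N. Jain, X. Huang, Y. Ma, T. Zhang. Multi-step consistency models: fast generation with theoretical guarantees. arXiv:2505.01049, 2025.
- N. Jain, T. Zhang. A sharp KL-convergence analysis for diffusion models under minimal assumptions. arXiv:2508.16306, 2025.
- G. Li, Z. Huang, Y. Wei. Towards a mathematical theory for consistency training in diffusion models. arXiv:2402.07802, 2024.
- G. Li, Y. Wei, Y. Chi, Y. Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320, 2024.
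- J. Lyu, Z. Chen, S. Feng. Convergence guarantee for consistency models. arXiv, 2023. Conference version: ICML, 2024.
- R. H. Nochetto, G. Savaré, C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.* 53, 2000.
- J. Song, C. Meng, S. Ermon. Denoising diffusion implicit models. ICLR, 2021.
- Y. Song, P. Dhariwal, M. Chen, I. Sutskever. Consistency models. ICML, 2023.
- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
- A. Spagnoletti, A.-L. Haji-Ali, A. Almansa, A. Oliviero Durmus, E. Moulines, M. Pereyra. Iterating consistency models: stability, error bounds and noise schedules. arXiv:2610.03414, 2026.
- G. Verbii. One inverse step is a convex program: Bayes-limit calibration of diffusion inversion. arXiv:2608.23094, 2026.
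- R. Yang, B. Jiang, C. Chen, S. Li. Improved discretization complexity analysis of consistency models: variance exploding forward process and decay discretization scheme. ICML, 2025.

## A Common Symbols

- $|\cdot|$ is the Euclidean norm, and $\|U\|_k=(\mathbb E|U|^k)^{1/k}$ for a random variable $U$.
- $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $a\vee b=\max(a,b)$.
- $\tilde O$ and $\tilde\Theta$ hide powers of $\log(2L_f\bar m d/\varepsilon)$.
- $F\sharp\mu$ is the push-forward of $\mu$ by $F$. A law and its density share one symbol.

## B Proofs

### B.1 Change of variables

We use $r=r(t)$ as time and $y=x/\sigma_t$ as position, so $r$ increases towards the data. The marginals become $\nu_r=\mathrm{law}(e^rX+Z)$, for $r\in\mathbb R$. The posterior of $X$ is
$$\pi_{r,y}(dx)\propto e^{-|y-e^rx|^2/2}\,p_{\rm data}(dx).$$
Let $D_r(y)$ be its mean, and let $A_r(y)$ be $e^{2r}$ times its covariance.

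Any polynomial in $x$ times the Gaussian weight is bounded, locally uniformly in $(r,y)$. This justifies all differentiations under posterior integrals below. In particular,
$$\nabla\log\nu_r(y)=e^rD_r(y)-y,\qquad e^r\nabla D_r=A_r=I+\nabla^2\log\nu_r\succeq0.\tag{4}$$
Equation (1) becomes
$$\frac{dY_r}{dr}=e^rD_r(Y_r).\tag{5}$$

The Gaussian weight is a decreasing function of $|y-e^rx|^2$, so the posterior mean of $|y-e^rx|^2$ is at most its prior mean. Hence the smooth field in (5) grows at most linearly in $y$, and its flow exists for all $r$. Differentiating $\mathbb E\varphi(e^rX+Z)$ for a test function $\varphi$ shows that $\nu_r$ solves the continuity equation of this field. We fix a random solution of (5) with $Y_r\sim\nu_r$ for all $r$.

For $a<b$, the Euler step for (5) in the variable $e^r$ is
$$\Phi_{a,b}(y)=y+(e^b-e^a)D_a(y).$$
By (4), it is the gradient of a smooth $1$-strongly convex function, so it is a diffeomorphism of $\mathbb R^d$. For $a=r(t_{n+1})$ and $b=r(t_n)$, (4) also gives
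$$\sigma_{t_n}\Phi_{a,b}(x/\sigma_{t_{n+1}})=e^{\Delta_n}x+c_n^{\rm D}\nabla\log p_{t_{n+1}}(x).\tag{6}$$
Thus $\Phi_{a,b}$ is the DDIM step with the exact score.

### B.2 Estimates along one trajectory

Write $\pi_r,D_r,A_r$ for the posterior quantities at $y=Y_r$. Write $\mathbb E_r,\mathrm{Cov}_r,\mathrm{Var}_r$ for moments over $x\sim\pi_r$, with the trajectory held fixed. Define
$$\zeta_r(x)=Y_r-e^rx,\qquad z_r=\mathbb E_r\zeta_r,\qquad w_r=\langle\zeta_r,\zeta_r-z_r\rangle,$$
$$Q_r=\mathbb E_r|\zeta_r|^2=\operatorname{tr}A_r+|z_r|^2,\qquad \Psi_r=Q_r-\tfrac12|z_r|^2,\qquad V_r=\mathrm{Var}_r(w_r).$$
All discretization errors will be charged to the random quantity
$$S[a,b]=\int_a^b(V_r+2Q_r)\,dr .$$
A dot denotes the derivative in $r$ along the trajectory.

**Lemma 7.** *Along every trajectory,*
$$\dot\Psi_r=2\operatorname{tr}A_r-V_r,\qquad e^{2r}|\dot D_r|^2\le\|A_r\|_{\rm op}V_r.\tag{7}$$
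*For $a\le b$ and every integer $k\ge1$, we have $\|S[a,b]\|_k\le(1+4(b-a))(d+k)$.*

*Proof.* By (5), $\dot\zeta_r=e^r(D_r-x)=\zeta_r-z_r$. Hence $\frac{d}{dr}\frac12|\zeta_r|^2=w_r$, and
$$\frac{d}{dr}\log\frac{d\pi_r}{dp_{\rm data}}(x)=\mathbb E_rw_r-w_r(x),\qquad \mathbb E_rw_r=\operatorname{tr}A_r.\tag{8}$$
Therefore $\frac d{dr}\mathbb E_rg_r=\mathbb E_r\dot g_r-\mathrm{Cov}_r(g_r,w_r)$ for polynomials $g_r(x)$ with smooth coefficients. In particular,
$$\dot z_r=-\mathrm{Cov}_r(\zeta_r,w_r),\qquad \dot Q_r=2\operatorname{tr}A_r-\mathrm{Cov}_r(|\zeta_r|^2,w_r).$$
Since $|\zeta_r|^2-\langle z_r,\zeta_r\rangle=w_r$, we get $\dot\Psi_r=\dot Q_r-\langle z_r,\dot z_r\rangle=2\operatorname{tr}A_r-V_r$.

Differentiating $z_r=Y_r-e^rD_r$ gives $\dot z_r=-e^r\dot D_r$. The covariance of $\zeta_r$ is $A_r$, so Cauchy–Schwarz gives the inequality in (7).

Integrate the identity in (7), and use $0\le\operatorname{tr}A_r\le\Psi_r\le Q_r$. This yields
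$$S[a,b]\le Q_a+4\int_a^bQ_r\,dr.$$
The variable $Q_r$ has the law of $\mathbb E[\,|Z|^2\mid e^rX+Z]$. By Jensen's inequality and the AM–GM inequality,
$$\mathbb EQ_r^k\le\mathbb E|Z|^{2k}=\prod_{i=0}^{k-1}(d+2i)\le(d+k)^k.$$
Minkowski's inequality finishes the proof. ∎

**Lemma 8.** *If $0\le b-a\le1/8$, then along every trajectory*
$$\mathrm{KL}(\pi_b\|\pi_a)+\frac14\int_a^be^{2r}|D_r-D_b|^2\,dr\le(b-a)\,S[a,b].$$

*Proof.* Put $U_r=e^r(D_r-D_b)$. Under $\pi_b$, the vector $\zeta_r$ has mean $z_r+U_r$ and covariance $e^{2(r-b)}A_b$. Define
$$G_r=e^{2(r-b)}\operatorname{tr}A_b+\tfrac12|z_r+U_r|^2,$$
so that $G_b=\Psi_b$. Then
$$\mathbb E_bw_r=G_r+\tfrac12|U_r|^2-\tfrac12|z_r|^2,\qquad \mathbb E_rw_r=\Psi_r-\tfrac12|z_r|^2.$$
Integrating (8) over $[a,b]$ and averaging under $\pi_b$ gives
$$\mathrm{KL}(\pi_b\|\pi_a)+\frac12\int_a^b|U_r|^2dr=\int_a^b\big[(\Psi_r-\Psi_b)+(G_b-G_r)\big]dr.\tag{9}$$

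By (7), $\Psi_r-\Psi_b\le\int_a^bV$. Next, $z_r+U_r=Y_r-e^rD_b$ has derivative $U_r$, so
$$\dot G_r=2e^{2(r-b)}\operatorname{tr}A_b+\langle z_r+U_r,U_r\rangle\le2\operatorname{tr}A_b+\tfrac14Q_r+2|U_r|^2 .$$
The right side of (9) is therefore at most
$$(b-a)\int_a^b\big(V_r+\tfrac14Q_r\big)dr+(b-a)^2\operatorname{tr}A_b+2(b-a)\int_a^b|U_r|^2dr.$$
The last term is at most $\frac14\int_a^b|U_r|^2dr$, and we move it to the left.

Finally, (7) gives $\dot\Psi\le2\Psi$. So $\operatorname{tr}A_b\le\Psi_b\le e^{1/4}Q_r$ for every $r\in[a,b]$, and $(b-a)\operatorname{tr}A_b\le e^{1/4}\int_a^bQ$. The claim follows from $\frac14+e^{1/4}\le2$. ∎

Part (ii) of the next lemma is what lets errors add in squares.

**Lemma 9.** *Let $\eta=b-a\in(0,1/16]$, $\Phi=\Phi_{a,b}$ and $S=S[a-\eta,b]$. Along every trajectory:*

*(i) $|\Phi(Y_a)-Y_b|^2\le32\eta^2S$.*

*(ii) For every $y\in\mathbb R^d$, $\ |y-Y_a|^2\le|\Phi(y)-Y_b|^2+2\eta^2S$.*

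*Proof.* (i) For $r\in[a,b]$, Lemma 8 on $[a-\eta,r]$ gives
$$e^{2(a-\eta)}\int_{a-\eta}^a|D_u-D_r|^2du\le8\eta S.$$
For $r=a$ it gives the bound $4\eta S$. Average the inequality $|D_a-D_r|^2\le2|D_u-D_a|^2+2|D_u-D_r|^2$ over $u\in[a-\eta,a]$. We obtain
$$e^{2r}|D_a-D_r|^2\le24e^{4\eta}S\le32S.$$
Now use $\Phi(Y_a)-Y_b=\int_a^be^r(D_a-D_r)\,dr$.

(ii) Put $v=y-Y_a$. Then $\Phi(y)-Y_b=v+\int_a^be^r(D_a(y)-D_r)\,dr$, so
$$|\Phi(y)-Y_b|^2\ge|v|^2+2\int_a^be^r\langle v,D_a(y)-D_r\rangle\,dr.\tag{10}$$
The function $\log(d\pi_{a,y}/d\pi_a)(x)$ equals $e^a\langle v,x\rangle$ plus a constant. Subtracting its mean under $\pi_r$ from its mean under $\pi_{a,y}$ gives
$$e^a\langle v,D_a(y)-D_r\rangle=\mathrm{KL}(\pi_{a,y}\|\pi_a)+\mathrm{KL}(\pi_r\|\pi_{a,y})-\mathrm{KL}(\pi_r\|\pi_a).$$
All three divergences are finite, since the log-ratios are polynomials in $x$. By Lemma 8, the right side is at least $-(r-a)S$. Hence the last term of (10) is at least $-e^\eta\eta^2S\ge-2\eta^2S$. ∎

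### B.3 Keeping the law of the path under control

Let $M(r)=\mathbb E\operatorname{tr}A_r(Y_r)$. This is $e^{2r}$ times the minimum mean-square error of estimating $X$ from $e^rX+Z$. Note that $0\le M(r)\le\mathbb EQ_r=d$.

**Lemma 10.** *If $0<\eta=b-a\le h\le1$, then*
$$\mathrm{TV}\big(\Phi_{a,b}^{-1}\sharp\nu_b,\ \nu_a\big)\le2h\,[M(a)-M(b)]+6h\eta d .$$

*Proof.* Put $\kappa=e^\eta-1\le2\eta$ and $\Phi=\Phi_{a,b}$. Fix $y$, and write $A=A_a(y)$, $\zeta=y-e^ax$ and $z=y-e^aD_a(y)$. Then $\Phi(y)-e^bx=\zeta+\kappa(\zeta-z)$. By Jensen's inequality,
$$\frac{\nu_b(\Phi(y))}{\nu_a(y)}=\int e^{\frac12|\zeta|^2-\frac12|\zeta+\kappa(\zeta-z)|^2}\,\pi_{a,y}(dx)\ge e^{-(\kappa+\kappa^2/2)\operatorname{tr}A}.$$
The density of $\Phi^{-1}\sharp\nu_b$ with respect to $\nu_a$ is $g(y)=\det(I+\kappa A)\,\nu_b(\Phi(y))/\nu_a(y)$. Applying $\log(1+u)\ge u/(1+u)$ to the eigenvalues of $\kappa A$, we get
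$$1-g\le-\log g\le\kappa\big[\operatorname{tr}A-\operatorname{tr}\big(A(I+\kappa A)^{-1}\big)\big]+\tfrac12\kappa^2\operatorname{tr}A.\tag{11}$$
The right side is nonnegative, so its mean under $\nu_a$ bounds the TV distance $\int(1-g)_+\,d\nu_a$.

Now observe both $e^aX+Z$ and $(e^{2b}-e^{2a})^{1/2}X+Z'$, where $Z'$ is an independent standard Gaussian. The pair has a sufficient statistic of the form $e^bX+Z''$ with $Z''\sim\gamma$. Given the first observation, $X$ has covariance $\Sigma=e^{-2a}A$. The best affine estimator based on the second observation then has error $\operatorname{tr}\big(\Sigma(I+(e^{2b}-e^{2a})\Sigma)^{-1}\big)$. Since $e^{2\eta}-1\ge\kappa$,
$$e^{-2\eta}M(b)\le\int\operatorname{tr}\big(A(I+\kappa A)^{-1}\big)\,d\nu_a\le M(a).$$
So the mean of the right side of (11) is at most $2h[M(a)-e^{-2\eta}M(b)]+2h\eta d$. Conclude with $(1-e^{-2\eta})M(b)\le2\eta d$. ∎

The next lemma removes an excess of density by moving a small amount of mass to a given coupled point. Moved mass can create a new excess where it lands, so the rule is found as a fixed point.

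**Lemma 11 (resetting).** *Let $(\tilde Y,Y)$ be a pair of random vectors. Suppose $Y\sim\nu$ and $\tilde Y$ has density $g$ with respect to $\nu$. Put $\epsilon=\int(g-3)_+\,d\nu$. There is a measurable $\alpha:\mathbb R^d\to[0,1]$ with the following property. Using an independent coin, set $\hat Y=Y$ with probability $\alpha(\tilde Y)$, and $\hat Y=\tilde Y$ otherwise. Then*
$$\mathrm{law}(\hat Y)\le3\nu,\qquad \mathbb E\alpha(\tilde Y)\le k\epsilon+2^{1-k}\quad\text{for every integer }k\ge1.$$

*Proof.* Define $(\mathsf K\alpha)(y)=\mathbb E[\alpha(\tilde Y)\mid Y=y]$ through a regular conditional law. The operator $\mathsf K$ preserves order, does not increase the supremum norm, and satisfies $\int\mathsf K\alpha\,d\nu=\int\alpha g\,d\nu$. The density of $\hat Y$ with respect to $\nu$ is $(1-\alpha)g+\mathsf K\alpha$.

Set $\alpha_0=0$ and
$$\alpha_{i+1}=\frac{(g+\mathsf K\alpha_i-3)_+}{g\vee2}.$$
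By induction, $0\le\alpha_i\le\alpha_{i+1}\le1$. The numerator vanishes where $g\le2$. Hence the limit $\alpha$ satisfies $g\alpha=(g+\mathsf K\alpha-3)_+$, which implies $(1-\alpha)g+\mathsf K\alpha\le3$.

The increments $\beta_i=\alpha_{i+1}-\alpha_i$ satisfy $(g\vee2)\beta_i\le\mathsf K\beta_{i-1}$ for $i\ge1$. This gives both
$$\sup\beta_i\le2^{-i}\qquad\text{and}\qquad\int\beta_ig\,d\nu\le\int\beta_{i-1}g\,d\nu\le\dots\le\int\alpha_1g\,d\nu=\epsilon .$$
Therefore $\mathbb E\alpha(\tilde Y)\le\sum_{i\ge0}\min(\epsilon,2^{-i})\le k\epsilon+2^{1-k}$. ∎

### B.4 Proof of Theorem 2

The case $n=1$ is trivial. Let $K=n-1\ge1$. List the grid in the order of generation by setting $r_j=r(t_{n-j})$ for $0\le j\le K$. Put
$$\eta_j=r_{j+1}-r_j,\qquad\Phi_j=\Phi_{r_j,r_{j+1}},\qquad F_j(y)=f_\theta(\sigma_{t_{n-j}}y,\,t_{n-j}).$$
Each $F_j$ is $L_f$-Lipschitz. By the boundary condition, the quantity to be bounded is $\|F_0(Y_{r_0})-F_K(Y_{r_K})\|_2$.

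**Step 1: the training errors.** Let $\rho_j=|F_j-F_{j+1}\circ\Phi_j|$. We claim that
$$\sum_{j<K}\|\rho_j\|_{L^2(\nu_{r_j})}\le t_n(\varepsilon_{\rm cm}+3L_f\varepsilon_{\rm sc})+L_fh\sqrt d.\tag{12}$$
Consider the step from $t=t_{n-j}$ to $t'=t-\Delta$. Write $\sigma=\sigma_t$ and $\sigma'=\sigma_{t'}$, and let $c,c^{\rm D}$ be its coefficients in (2). The score is $-\sigma^{-1}$ times a conditional mean of $Z$, so $\|\nabla\log p_t\|_{L^2(p_t)}\le\sqrt d/\sigma$. By (6) and Assumptions 2–4,
$$\|\rho_j\|_{L^2(\nu_{r_j})}\le\varepsilon_{\rm cm}\Delta+L_f\,c\,\varepsilon_{\rm sc}+L_f(c^{\rm D}-c)\sqrt d/\sigma .$$
Since $\Delta\le h$,
$$c\le c^{\rm D}=\frac{\sigma(e^{2\Delta}-1)}{e^\Delta\sigma+\sigma'}\le e^\Delta-e^{-\Delta}\le3\Delta.$$

Write $(\sigma,e^{-t})=(\cos\psi,\sin\psi)$, and define $\psi'>\psi$ from $t'$ in the same way. On this step $d\psi/dr=\sin\psi\cos\psi\le\sigma$, so $\psi'-\psi\le h\sigma$. Hence
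$$c^{\rm D}-c\le c^{\rm D}-(e^\Delta-1)=1-e^{-t-t'}-\sigma\sigma'=1-\cos(\psi'-\psi)\le\tfrac12h\sigma(\psi'-\psi).$$
The angle increments sum to at most $\pi/2$, and (12) follows.

**Step 2: telescoping along any dominated path.** Suppose $\hat Y_0,\dots,\hat Y_K$ are random vectors with
$$\hat Y_K=Y_{r_K},\qquad \mathrm{law}(\hat Y_j)\le3\nu_{r_j}\ \text{ for all }j.\tag{13}$$
Define the total length of the jumps of this path by
$$J=|Y_{r_0}-\hat Y_0|+\sum_{j<K}|\Phi_j(\hat Y_j)-\hat Y_{j+1}|.$$
The triangle inequality gives $|F_0(Y_{r_0})-F_K(Y_{r_K})|\le\sum_j\rho_j(\hat Y_j)+L_fJ$. Therefore
$$\|F_0(Y_{r_0})-F_K(Y_{r_K})\|_2\le\sqrt3\sum_{j<K}\|\rho_j\|_{L^2(\nu_{r_j})}+L_f\|J\|_2.\tag{14}$$
By (12), it remains to find a path satisfying (13) with $\|J\|_2\lesssim\mathcal E$.

**Step 3: construction of the path.** Start from $\hat Y_K=Y_{r_K}$ and proceed downwards in $j$. Let $\tilde Y_j=\Phi_j^{-1}(\hat Y_{j+1})$, and obtain $\hat Y_j$ by applying Lemma 11 to the pair $(\tilde Y_j,Y_{r_j})$. Call $j$ a *reset* if the coin selects $Y_{r_j}$.

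By induction, $\mathrm{law}(\tilde Y_j)\le3\,\Phi_j^{-1}\sharp\nu_{r_{j+1}}$. So Lemma 11 applies with $\epsilon\le3\tau_j$, where $\tau_j=\mathrm{TV}(\Phi_j^{-1}\sharp\nu_{r_{j+1}},\nu_{r_j})$, and (13) holds. Summing Lemma 10 gives
$$\sum_j\tau_j\le2hd+6hd(\ell-1)\le6hd\ell.$$
Take $k=\lceil\log_2(2N)\rceil\ge2$. The number $B$ of resets then satisfies
$$\mathbb EB\le\sum_{j<K}(3k\tau_j+2^{1-k})\le18\,k\ell hd+1.\tag{15}$$

**Step 4: the length of the jumps.** Put $e_j=\eta_j^2S[r_j-\eta_j,r_{j+1}]$ and $S_*=S[r_0-h,r_K]$. If a point $u$ lies in $[r_j-\eta_j,r_{j+1}]$, then $[r_j,r_{j+1}]\subset[u-h,u+2h]$. The sum of $\eta_j^2$ over these $j$ is thus at most $3h^2$, and so
$$\sum_je_j\le3h^2S_* .$$

Let $j_1<\dots<j_B$ be the resets, and put $j_0=-1$ and $j_{B+1}=K$. For $0\le i\le B$, we have $\hat Y_{j_{i+1}}=Y_{r_{j_{i+1}}}$, and $\Phi_j(\hat Y_j)=\hat Y_{j+1}$ whenever $j_i<j<j_{i+1}$. Iterating Lemma 9(ii) gives
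$$a_i^2:=|\hat Y_{j_i+1}-Y_{r_{j_i+1}}|^2\le2\sum_{j_i<j<j_{i+1}}e_j .$$
For $1\le i\le B$, Lemma 9(i) gives
$$b_i^2:=|\Phi_{j_i}(Y_{r_{j_i}})-Y_{r_{j_i+1}}|^2\le32\,e_{j_i}.$$
Only resets contribute to the sum in $J$, so $J\le\sum_{i=0}^Ba_i+\sum_{i=1}^Bb_i$. Each $e_j$ appears in exactly one of the bounds above. By Cauchy–Schwarz,
$$J^2\le32(2B+1)\sum_je_j\le96\,h^2(2B+1)\,S_*.\tag{16}$$

The variables $B$ and $S_*$ are dependent, so we use Hölder's inequality with exponents $k'=k/(k-1)$ and $k$. Since $1\le2B+1\le2N$,
$$\|2B+1\|_{k'}\le(2N)^{1/k}\big(\mathbb E(2B+1)\big)^{1/k'}\le2\,\mathbb E(2B+1).$$
Lemma 7 gives $\|S_*\|_k\le5\ell(d+k)$. With (15) and (16),
$$\mathbb EJ^2\lesssim h^2\ell(d+k)(1+k\ell hd)\lesssim\ell^2k^2\,h^2d\,(1+hd).$$
This proves the theorem when $hd\le L_s$, and in particular when $L_s=\infty$.

**Step 5: the case $L_s<hd$.** Take instead $\hat Y_j=Y_{r_j}$ for all $j$, which also satisfies (13). By (4), $0\preceq A_r(y)=I+\sigma_t^2\nabla^2\log p_t(\sigma_ty)\preceq(1+L_s)I$ on $[r_0,r_K]$. By (7),
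$$|\Phi_j(Y_{r_j})-Y_{r_{j+1}}|\le\eta_je^{\eta_j}\int_{r_j}^{r_{j+1}}e^u|\dot D_u|\,du\le2h\sqrt{1+L_s}\int_{r_j}^{r_{j+1}}\sqrt{V_u}\,du .$$
Summing and applying Cauchy–Schwarz gives $J^2\le4h^2(1+L_s)\,\ell\,S_*$. By Lemma 7 with $k=1$, $\mathbb EJ^2\lesssim\ell^2h^2d(1+L_s)$.

In both cases $\|J\|_2\lesssim\mathcal E$, and (12) and (14) complete the proof. ∎

### B.5 Proofs of Theorem 3 and Corollaries 4 and 6

*Proof of Theorem 3.* Let $(U,U')$ be an optimal coupling of $\mu$ and $p_{t_n}$. Then $f^{\rm ex}(U',t_n)\sim p_\delta$, and
$$\|f_\theta(U,t_n)-f^{\rm ex}(U',t_n)\|_2\le L_f\|U-U'\|_2+\|f_\theta(U',t_n)-f^{\rm ex}(U',t_n)\|_2 .$$
Apply Theorem 2 to the last term. ∎

*Proof of Corollary 4.* Coupling through the same $X$ and $Z$ gives
$$W_2^2(\gamma,p_T)\le e^{-2T}m_2^2+(1-\sigma_T)^2d\le2\bar m^2e^{-2T},\qquad W_2^2(p_\delta,p_{\rm data})\le\delta^2m_2^2+2\delta d\le3\bar m^2\delta .$$
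Theorem 3 with $\mu=\gamma$ and $n=N$ now gives the first claim.

With the stated parameters, every term other than $L_f\mathcal E$ is $O(\varepsilon)$, and $\ell\lesssim\log(2L_f\bar m/\varepsilon)$. For $N\ge32\ell$, the uniform grid satisfies Assumption 5 with $h=2\ell/N$. Hence
$$\mathcal E\lesssim\ell^{5/2}\log(2N)\left(\frac{\sqrt d}{N}+\min\Big\{\frac d{N^{3/2}},\frac{\sqrt{L_sd}}N\Big\}\right).$$
This is $O(\varepsilon/L_f)$ for a value of $N$ of the order (3). ∎

*Proof of Corollary 6.* Synchronous coupling shows that $P^u$ contracts $W_2$ by the factor $e^{-u}$. Also $p_\delta P^{t_*-\delta}=p_{t_*}$ and $L_fe^{-(t_*-\delta)}\le\frac12$. So Theorem 3 gives
$$W_2(q_k,p_\delta)\le\tfrac12W_2(q_{k-1},p_\delta)+C\big[t_*(\varepsilon_{\rm cm}+L_f\varepsilon_{\rm sc})+L_f\mathcal E\big].$$
Here $t_*\le\delta+\log(2L_f)+h\lesssim\log(2L_f)$. Iterating from the bound for $q_1$ yields $W_2(q_k,p_\delta)\lesssim\mathcal R_k$, and the first claim follows.

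By Pinsker's inequality, the kernels $P^u(x,\cdot)$ and $P^u(x',\cdot)$ are within $|x-x'|/(2\sqrt{e^{2u}-1})$ in TV. Averaging over an optimal coupling of $q_k$ and $p_\delta$ gives the second claim. ∎

### B.6 Proof of Theorem 5

Define $\omega_t\in(0,\pi/2)$ by $\tan\omega_t=\sqrt{L^2-1}\,e^{-t}$. Then $p_t$ is centred Gaussian with covariance $I_d/\cos^2\omega_t$. Also $\cos\omega_0=1/L$, so $\omega_0\ge\pi/3>1$.

With the exact score, the step (2) is multiplication by $\lambda_n=e^{\Delta_n}-c_n\cos^2\omega_{t_{n+1}}$. This is positive because $c_n\le c_n^{\rm D}<e^{\Delta_n}$. Using $c_n\ge e^{\Delta_n}-1$ and $e^{\Delta_n}=\tan\omega_{t_n}/\tan\omega_{t_{n+1}}$, we obtain
$$\lambda_n\le e^{\Delta_n}\sin^2\omega_{t_{n+1}}+\cos^2\omega_{t_{n+1}}=\frac{\cos\omega_{t_{n+1}}}{\cos\omega_{t_n}}\,\cos(\omega_{t_n}-\omega_{t_{n+1}}).$$
Set $f_\theta(x,t_n)=\lambda_1\cdots\lambda_{n-1}\,x$. Its consistency error is zero, and its Lipschitz constant is at most $1/\cos\omega_\delta\le L$.

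Let $\lambda=\lambda_1\cdots\lambda_{N-1}$. Since $\cos\omega_0\le\cos\omega_\delta\cos(\omega_0-\omega_\delta)$,
$$\frac\lambda L\le\cos(\omega_0-\omega_\delta)\,\cos\omega_T\prod_{n<N}\cos(\omega_{t_n}-\omega_{t_{n+1}}).$$
These $N+1$ angles are nonnegative and sum to $\omega_0$. The inequality $\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$ and Cauchy–Schwarz give $\lambda/L\le e^{-1/(2N+2)}$. Finally $q_1=\mathcal N(0,\lambda^2I_d)$, so
$$W_2(q_1,p_{\rm data})=\sqrt d\,(L-\lambda)\ge L\sqrt d\,\big(1-e^{-1/(2N+2)}\big)\ge\frac{L\sqrt d}{2N+3}.\qquad∎$$
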